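# Where Did the Particle Start? A Measurement-Induced Transition for Diffusion in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Bayes-optimal observer, who monitors a Brownian particle on the line through space-time white noise, can tell where it started. When the monitoring strength is bounded and equals $g/\sqrt t$ at late times, the entropy of the current position grows as $\frac12\ln t$ for every $g$. We prove that inference of the starting point nevertheless has a sharp transition, at a coupling $g_c$ with $3/2\le g_c^2\le3$. For a Gaussian prior of width $L$, the entropy left by the complete record is of order $\ln L$ below $g_c$, of order $\sqrt{\ln L}$ at $g_c$, and bounded above $g_c$. The critical scaling function is that of the Cayley tree. If the strength is $g/\sqrt t$ on all of $(0,1]$, the starting point is recovered exactly if and only if $g\ge g_c$, and otherwise the posterior is a fractal measure. The same threshold governs constant-rate tracking in a linear repelling flow.

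---

Measurements that compete with the spreading of information can drive sharp transitions in what an observer can learn. Such transitions are familiar from monitored quantum circuits [1], and they also occur for a single classical random walker seen through noise [2]. The posterior of the walker is a directed polymer [3]. On the Cayley tree it has a transition at finite measurement strength [3,4], and one is also found in three dimensions [5]. On the line, Bayes-optimal tracking at a constant rate succeeds however weak the rate is [3,6].

Gerbino, Giachetti, Le Doussal and De Luca [6] also let the monitoring strength on the line decay as $t^{-\alpha}$. Using replicas, they found that the entropy of the current position grows as $\min(\alpha,\frac12)\ln t$. In the marginal case $c(t)=g/\sqrt t$, the amplitude $g$ affects only the additive constant.

In this Letter we turn to the other end of the trajectory. We draw the starting point from a Gaussian of width $L$, and call $R(L)$ its average entropy given the whole record. For the continuum model of Ref. [6], with $c$ bounded and equal to $g/\sqrt t$ at late times, we prove that

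$$
R(L)=\begin{cases}
[1-2\kappa(g)]\ln L+O(1), & g<g_c,\\[2pt]
[2\sigma(g_c)+o(1)]\sqrt{(\ln L)/\pi}, & g=g_c,\\[2pt]
O(1), & g>g_c.
\end{cases}\tag{1}
$$

Here $\kappa$ and $\sigma^2$ are the mean and variance, per unit of $\ln t$, of the log-likelihood of the true starting point. The threshold is fixed by $\kappa(g_c)=1/2$.

The value $1/2$ comes from diffusion. Measurements around time $t$ resolve lengths of order $\sqrt t$, so each unit of $\ln t$ carries an entropy $1/2$, against which the record supplies $\kappa$. This balance resembles the data-rate theorems of control theory [7]. Our proof adapts the size-biasing method for cascades and branching random walks [8] to a line, where paths that separate can meet again. It uses no analytic continuation in the number of replicas.

*Model and directed polymer.*—The particle is $X_t=X_0+\sqrt2\,W_t$, with $W$ a standard Brownian motion and heat kernel $G_t(x)=e^{-x^2/4t}/\sqrt{4\pi t}$. A schedule is a measurable function $c(t)\ge0$. With $\xi$ an independent space-time white noise, the record is

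$$
Y(f)=\xi(f)+H_f,\qquad H_f=\int dt\,\sqrt{2c(t)}\,f(X_t,t),\tag{2}
$$

for bounded square-integrable $f$ of bounded time support. We write $\mathbb E$ for the average over particle and noise. An overline denotes the average when $Y$ is pure noise. Differential entropy and mutual information are denoted by $h$ and $I$.

For bounded $c$, let $z(y,b|x,a)$ be the fundamental solution of the stochastic heat equation $\partial_tz=\partial_y^2z+\sqrt{2c}\,Yz$, defined by its chaos series [9]. Put

$$
\hat z(y,b|x,a)=\frac{z(y,b|x,a)}{G_{b-a}(y-x)},\qquad Z_x(t)=\int dy\,z(y,t|x,0),\qquad Z(t)=Z_{X_0}(t).
$$

For $f$ supported in the time interval $[a,b]$, the series gives

$$
\overline{\hat z(y,b|x,a)\,e^{Y(f)-\|f\|^2/2}}=\mathbb E\big[e^{H_f}\,\big|\,X_a=x,\ X_b=y\big].\tag{3}
$$

Laplace transforms determine the law. Hence $\hat z$ is the likelihood ratio, against pure noise, of the record on $[a,b]$ given the two endpoints. This is the random-shift description of the polymer [10]. Likewise $Z_x(t)$ is the likelihood ratio given $X_0=x$.

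Let $X_0$ have the $\mathcal N(0,L^2)$ density $\rho$. Its posterior $Q$, given the record up to time $T$, has density

$$
q(x)=\frac{\rho(x)Z_x(T)}{\int dx'\rho(x')Z_{x'}(T)},
$$

and $R(L)$ is the decreasing limit of $-\mathbb E\ln q(X_0)$ as $T\to\infty$. The entropy studied in Ref. [6] is $S(t)=h(X_t|X_0,Y_{[0,t]})$.

We use three elementary operations.

- *Scaling.* The map $(x,t,c)\mapsto(\lambda x,\lambda^2t,c/\lambda)$ preserves the model and adds $\ln\lambda$ to entropies.
- *Shifting.* Replacing $x$ by $x-\zeta_t$, for a known continuous function $\zeta$, preserves white noise.
- *Degrading.* If $c'\le c$, then $\sqrt{c'/c}\,Y+\sqrt{1-c'/c}\,\xi'$, with fresh noise $\xi'$, is a record of strength $c'$.

*Main results.*—

**Theorem 1.** Let $c$ be bounded, with $c(t)=c_0(t/t_0)^{-\alpha}$ for $t\ge t_0$, where $c_0,t_0>0$ and $\alpha\ge0$.

(a) For $\alpha=1/2$, put $g=c_0\sqrt{t_0}$. There are $\kappa$ and $\sigma$, depending only on $g$, such that as $t\to\infty$

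$$
\mathbb E\ln Z(t)=\kappa\ln t+O(1),\qquad \operatorname{Var}\ln Z(t)\sim\sigma^2\ln t.\tag{4}
$$

The function $\kappa$ is continuous and strictly increasing, and

$$
\frac{g^2}6\le\kappa(g)\le\frac{g^2}6+\frac14,\qquad \sigma^2\ge\frac g{\sqrt{2\pi}}.\tag{5}
$$

The unique solution of $\kappa(g_c)=1/2$ therefore obeys $3/2\le g_c^2\le3$. Equation (1) holds as $L\to\infty$.

(b) For $\alpha=1/2$ and $t_0=1$, put $v=\kappa-\frac12$. With $B$ a standard Brownian motion, and uniformly over such schedules with $\sup c$ below any fixed bound,

$$
R(L)=\mathbb E\max_{0\le s\le2\ln L}(\sigma B_s-vs)+o(\sqrt{\ln L}).\tag{6}
$$

(c) For $\alpha<1/2$ one has $R(L)=O(1)$. For $\alpha>1/2$ one has $R(L)=\ln L+O(1)$.

By the law of the Brownian maximum, the main term of Eq. (6) is

$$
\frac{\sigma^2}{v}\Big[\big(\tfrac12+\eta^2\big)\operatorname{erf}\eta-\eta^2+\frac{\eta}{\sqrt\pi}e^{-\eta^2}\Big],\qquad \eta=\frac v\sigma\sqrt{\ln L}.
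$$

This is the scaling function found for the Cayley tree in Ref. [4], with time replaced by $2\ln L$.

The transition can also be seen in finite time, with a finite total effort $\int c\,dt$.

**Theorem 2.** Let $X_0\sim\mathcal N(0,1)$, and monitor on $(0,1]$ with $c(t)=g/\sqrt t$, $g>0$.

(a) If $g<g_c$, the posterior of $X_0$ almost surely has Hausdorff dimension $1-2\kappa(g)\in(0,1)$. The law of the record is absolutely continuous with respect to pure noise.

(b) If $g\ge g_c$, then $X_0$ is almost surely a function of the record. The law of the record is singular with respect to pure noise.

Finally, the same threshold appears in real-time tracking.

**Theorem 3.** Let the particle start at the origin.

(a) Take $c$ as in Theorem 1(a), and monitor on $[0,T]$ with the reversed schedule $c(T-t)$. Then $S(T)=R(\sqrt T)+O(1)$ as $T\to\infty$.

(b) Let instead $dX=\omega X\,dt+\sqrt2\,dW$ with $\omega>0$, and monitor at constant strength $\bar c>0$. Then $S(t)$ obeys Eq. (1) with $g=\bar c/\sqrt{2\omega}$ and $\ln L=\omega t$. In particular, it is bounded at late times if and only if $\bar c^{\,2}>2g_c^2\,\omega$.

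*Reduction to one partition function.*—Call a schedule *admissible* if $c(t)\le M\min(1,t^{-1/2})$. By scaling we may take $t_0=1$, and then every schedule of Theorem 1 with $\alpha\ge1/2$ is admissible for $M=\sup c$. Constants $C$ depend only on $M$ unless stated otherwise.

Call a family of random variables *tame* if $\mathbb E e^{|\varepsilon|/C}\le C$ for each member $\varepsilon$. Sums of boundedly many tame variables are tame. So are squares of standard Gaussians, and $\ln^+\Omega$ whenever $\Omega\ge0$ and $\mathbb E\Omega\le C$. The maximum of $n+1$ tame variables has mean $O(\ln(n+2))$.

The log-likelihood between two true positions is

$$
\ell(a,b)=\ln\hat z(X_b,b|X_a,a).
$$

The next two lemmas are proved in Secs. A and B of the End Matter (EM).

**Lemma 1.** For admissible $c$, the variable $\ell(a,b)$ is tame if $b\le10\max(a,1)$. Moreover $\overline{Z_0(t)Z_x(t)}\le C$ if $|x|\ge\sqrt t$ or $t\le1$.

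**Lemma 2.** For admissible $c$, $t>0$, $0\le a\le t/2$ and $b\ge2t$, the variables $\ell(a,t)+\ell(t,b)-\ell(a,b)$ and $\ell(0,t)-\ln Z(t)$ are tame. In particular $S(t)=\frac12\ln t+O(1)$.

Take $L\ge2$, $T\ge L^2$ and $n=\lfloor\log_2L\rfloor$, and define

$$
V_k=k\ln2-\ln Z(4^k),\qquad 0\le k\le n.
$$

Divide the line into shells $A_k=\{x:2^k\le|x-X_0|<2^{k+1}\}$, omitting the lower constraint for $k=0$ and the upper one for $k=n$. For $k<n$, let $J_k$ be the cell of the grid $2^k\mathbb Z$ that contains $X_0$. Put $J_n=\mathbb R$.

**Proposition.** For admissible $c$ there are tame $\varepsilon_k\ge0$ such that

$$
Q(A_k)\le q(X_0)\,e^{V_k+\varepsilon_k},\qquad Q(J_k)\ge q(X_0)\,e^{V_k-\varepsilon_k}.\tag{7}
$$

*Proof.* Write $r=2^k$ and $t=r^2$. Since $\rho(x)/\rho(X_0)\le e^{X_0^2/L^2}e^{-(x-X_0)^2/4L^2}$,

$$
\frac{Q(A_k)}{q(X_0)}\le e^{X_0^2/L^2}e^{V_k}\,\Omega_k,\qquad
\Omega_k=\int_{A_k}\frac{dx}{r}\,e^{-(x-X_0)^2/4L^2}\,Z(t)\frac{Z_x(T)}{Z(T)}.
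$$

Given $X_0$, the record has density $Z(T)$ with respect to pure noise, under which $Z_x$ is a martingale. For $x\in A_k$, Lemma 1 therefore gives

$$
\mathbb E\Big[Z(t)\frac{Z_x(T)}{Z(T)}\,\Big|\,X_0\Big]\le\overline{Z_{X_0}(t)Z_x(T)}=\overline{Z_{X_0}(t)Z_x(t)}\le C.
$$

Thus $\mathbb E\Omega_k\le C$, which proves the first bound.

For the second, let $J(x)$ be the cell of $r\mathbb Z$ containing $x$, and put

$$
\phi(x,y)=e^{-|x-y|/r}\,\frac{q(x)}{Q(J(x))}.
$$

Summing over cells shows that $\int dx\,\phi(x,y)\le5$. The triple $(X_0,X_t,Y)$ has density $\rho(x)z(y,t|x,0)Z'_y$ with respect to $dx\,dy$ and pure noise, where $Z'_y=\int dy'z(y',T|y,t)$ and $\overline{Z'_y}=1$. With $\rho_t$ the $\mathcal N(0,L^2+2t)$ density of $X_t$,

$$
\mathbb E\,\frac{\phi(X_0,X_t)\,\rho_t(X_t)}{\rho(X_0)\,z(X_t,t|X_0,0)}\le\overline{\iint dx\,dy\,\phi(x,y)\rho_t(y)Z'_y}\le5.
$$

Since $t\le L^2$, the variable $\ln[\rho_t(X_t)/\rho(X_0)]$ is tame, and so is $|X_t-X_0|/r$. By Lemma 2,

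$$
\ln z(X_t,t|X_0,0)=\ell(0,t)+\ln G_t(X_t-X_0)
$$

equals $-V_k$ up to a tame error. Hence $\ln[q(X_0)/Q(J(X_0))]+V_k$ is bounded above by a tame variable. Since $J(X_0)\subset J_k$, the second bound follows. ∎

Put $D_k=\ln[Q(J_k)/q(X_0)]$, so that $D_n=-\ln q(X_0)$. The cells $J_k$ are nested, and $J_k\subset A_0\cup\dots\cup A_k$. Therefore

$$
\max_{j\le k}(V_j-\varepsilon_j)\le D_k\le\ln\sum_{j\le k}e^{V_j+\varepsilon_j}.\tag{8}
$$

The constants do not depend on $T$. For every admissible schedule we conclude that

$$
R(L)=\mathbb E\max_{k\le n}V_k+O(\ln(n+2)).\tag{9}
$$

In the marginal case $V_k$ behaves as a random walk (Sec. C of the EM).

**Lemma 3.** Let $c$ be admissible and equal to $g/\sqrt t$ for $t\ge1$. Then Eq. (4) holds, where $\kappa,\sigma\le C$ depend only on $g$ and $\sigma^2\ge g/\sqrt{2\pi}$. Put $\mu=(1-2\kappa)\ln2$ and $\tilde V_k=V_k-\mu k$. Then $V_0$ is tame and, for $2\le p<\infty$,

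$$
|\mathbb E\tilde V_k|\le C,\qquad \|\tilde V_k-\tilde V_j\|_p\le C_p\sqrt{|k-j|}.\tag{10}
$$

Let $n\to\infty$ along any sequence of such schedules for which $\sigma$ converges. Then the polygonal path $k/n\mapsto\tilde V_k/\sqrt{n\ln4}$ converges in law to $(\lim\sigma)B$ on $[0,1]$, and its supremum norm is bounded in $L^4$.

*Location of the threshold.*—We now prove the properties of $\kappa$. By Lemmas 1–3, $\kappa=\lim_{s\to\infty}\mathbb E\ell(1,e^s)/s$. The mean of $\ell$ is the relative entropy of the record given the endpoints, with respect to pure noise. By shifting, both endpoints may be set to zero.

Following Ref. [11], we pass to the coordinates $u=\ln t$ and $y=x/\sqrt t$. The monitoring strength becomes the constant $g$. The bridge becomes the Gaussian path $U_u=e^{-u/2}X_{e^u}$ on $[0,s]$. Its covariance operator is $2(-\partial_u^2+\omega^2)^{-1}$, with Dirichlet conditions and $\omega=1/2$.

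Let $K(g,\omega,s)$ be the relative entropy of the record for such a path with any $\omega\ge0$. Then

$$
\kappa(g)=\lim_{s\to\infty}\frac{K(g,\frac12,s)}{s},\qquad K(g,\omega,s)=K(1,\omega/g^2,g^2s),\tag{11}
$$

where the second identity is scaling.

The case $\omega=0$ is known. For $c\equiv1$ and every real $p>0$, Das and Tsai [12] proved that

$$
\lim_{s\to\infty}\frac1s\ln\overline{\hat z(0,s|0,0)^p}=\frac{p^3-p}{12}.
$$

These functions of $p$ are convex, so their derivatives at $p=1$ converge. Hence $K(g,0,s)/s\to g^2/6$, in agreement with Ref. [6].

To compare two frequencies $\omega'<\omega$, note that the sine coefficients of $U$ are independent, with variances $2/(\lambda_j+\omega^2)$ and $\lambda_j=(\pi j/s)^2$. The path of frequency $\omega'$ can therefore be written as $U'=U+\zeta$, with $\zeta$ an independent continuous Gaussian path. Given $\zeta$, the record $Y'$ of $U'$ is a shifted record of $U$. The chain rule for relative entropy and data processing give

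$$
K(g,\omega,s)-K(g,\omega',s)=I(\zeta;Y')\le I(\zeta;U')=\frac12\sum_{j\ge1}\ln\frac{\lambda_j+\omega^2}{\lambda_j+\omega'^2}.\tag{12}
$$

For $\omega=\frac12$ and $\omega'=0$, the last expression equals $\frac12\ln\frac{\sinh(s/2)}{s/2}\le s/4$. Since $I(\zeta;Y')\ge0$, this proves the bounds on $\kappa$ in Eq. (5).

By degrading, $I(\zeta;Y')$ is nondecreasing in $g$, and hence so is $\kappa-g^2/6$. By Eqs. (11) and (12), $\kappa/g^2$ is nonincreasing. Thus, for $g<g'$,

$$
\frac16\le\frac{\kappa(g')-\kappa(g)}{g'^2-g^2}\le\frac{\kappa(g)}{g^2}.
$$

So $\kappa$ is continuous and strictly increasing, and the coefficient $1-2\kappa$ in Eq. (1) vanishes linearly at $g_c$.

*Case $g\ne g_c$.*—Here constants may also depend on $g$. Let $g<g_c$, so that $\mu>0$. For $0\le i\le k$, put $F_i=\tilde V_{k-i}-\tilde V_k+\varepsilon_{k-i}$. Equation (10) gives $\|F_i\|_p\le C_p\sqrt{i+1}$, and Eq. (8) gives

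$$
-\varepsilon_k\le D_k-V_k\le\ln\sum_{i\le k}e^{F_i-\mu i}\le\ln\sum_{i\ge0}e^{-\mu i/2}+\sum_{i\le k}\big(F_i-\tfrac{\mu i}2\big)_+.
$$

For $i\ge1$, the last summand is at most $F_i^6/(\mu i/2)^5$, whose $L^4$ norm is $O(i^{-2})$. Hence

$$
\|D_k-V_k\|_4\le C,\qquad 0\le k\le n.\tag{13}
$$

Taking $k=n$ gives $R(L)=\mu n+O(1)$, the first line of Eq. (1).

For $g>g_c$ we have $\mu<0$. The same argument, with $F_i=\tilde V_i-V_0+\varepsilon_i$ and $|\mu|$ in place of $\mu$, gives $\|D_n-V_0\|_4\le C$. This is the third line.

*Critical window.*—To prove Eq. (6) uniformly, it suffices to consider sequences of widths and schedules along which $\sigma$ converges. By Lemma 3, Skorokhod representation and uniform integrability, we can couple the polygonal path $k\ln4\mapsto\tilde V_k$ to $\sigma B$ with expected supremum distance $o(\sqrt n)$ on $[0,n\ln4]$.

Add the drift $-vs$ to both paths, noting that $\mu k=-vk\ln4$. Their maxima then differ by at most that distance. Replacing $n\ln4$ by $2\ln L$ costs $O(1)$, so Eq. (9) yields Eq. (6). At $v=0$, the identity $\mathbb E\max_{s\le\tau}B_s=\sqrt{2\tau/\pi}$ gives the second line of Eq. (1).

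This proves parts (a) and (b) of Theorem 1. Part (c) is proved in Sec. D of the EM.

*Exact recovery and fractal posterior.*—We prove Theorem 2. Let $Q^{(n)}$ be the posterior given the record on $[4^{-n},1]$. These records increase to the full one, so $Q^{(n)}(J)\to Q^{(\infty)}(J)$ almost surely for all dyadic intervals $J$. Multiplying lengths by $2^n$ turns $Q^{(n)}$ into the posterior $Q$ above, with $L=2^n$, $T=L^2$ and $c(t)=g\,t^{-1/2}\mathbf 1_{t\ge1}$.

Let $g<g_c$, and let $J^{(m)}$ be the dyadic interval of length $2^{-m}$ containing $X_0$. For $1\le m\le n$, the variable $\ln Q^{(n)}(J^{(m)})$ has the law of $D_{n-m}-D_n$. Equations (10) and (13), followed by Fatou's lemma, give

$$
\big\|\ln Q^{(\infty)}(J^{(m)})+\mu m\big\|_4\le C\sqrt m.
$$

By Borel–Cantelli, $Q^{(\infty)}(J^{(m)})=2^{-(1-2\kappa)m+o(m)}$ almost surely. Given the record, $X_0$ is a sample from $Q^{(\infty)}$, so this scaling holds around $Q^{(\infty)}$-almost every point. By Billingsley's lemma [13], the Hausdorff dimension of $Q^{(\infty)}$ is $1-2\kappa$.

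Let $g\ge g_c$, and put $V^*=\max_{k\le n}V_k$ and $\varepsilon^*=\max_{k\le n}\varepsilon_k$. For $m<n$, Eqs. (7) and (8) bound the posterior mass at distance at least $2^{-m}$ from $X_0$, in the original units, by

$$
\sum_{j=n-m}^{n}\exp(V_j-V^*+2\varepsilon^*).\tag{14}
$$

For $g>g_c$, the gap $V^*-V_n$ grows linearly in probability. For $g=g_c$, the ratio $(V^*-V_n)/\sqrt{n\ln4}$ converges in law to $\sigma(\max_{[0,1]}B-B_1)$, which is almost surely positive.

In both cases the gap dominates $\varepsilon^*$, whose mean is $O(\ln n)$. For fixed $m$ the differences $V_j-V_n$ are tight, so (14) tends to zero in probability. The medians of $Q^{(n)}$ thus converge to $X_0$ in probability, and $X_0$ is a function of the record.

Finally, in the rescaled variables, the likelihood ratio $\mathcal L_n=\int dx\,\rho(x)Z_x(T)$ of the truncated record satisfies

$$
\ln\mathcal L_n=\ln[L\rho(X_0)]+D_n-V_n.
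$$

For $g<g_c$ this is tight by Eq. (13). For $g\ge g_c$ it diverges in probability, because $D_n\ge V^*-\varepsilon^*$. The almost sure limit of $\mathcal L_n$ is therefore finite in the first case and infinite in the second. These are the martingale criteria for absolute continuity and for singularity [14]. ∎

*Real-time tracking.*—For Theorem 3(a), take $L^2=T$ and let $Y$ be the record on $[0,T]$. By the Markov property,

$$
h(X_0|Y,X_T)\le R(L)\le h(X_0|Y).
$$

The two ends differ by $I(X_0;X_T|Y)\le h(X_T)-h(X_T|X_0,Y)$, which is $O(1)$ by Lemma 2.

Given $X_T$, the path is the sum of a known affine function, a Brownian bridge, and $(1-t/T)\Theta$ with $\Theta\sim\mathcal N(0,2T/3)$ independent of the bridge. The time reversal of a particle started at the origin has the same form, with $\Theta$ replaced by $\Theta'=\Theta+\zeta$ and $\zeta\sim\mathcal N(0,4T/3)$ independent.

Let $Y'$ be the record of this reversed particle. Then $S(T)=h(\Theta'|Y')$, while shifting gives $h(\Theta'|Y',\zeta)=h(X_0|Y,X_T)$. These two entropies differ by

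$$
I(\Theta';\zeta|Y')\le I(\Theta',Y';\zeta)=I(\Theta';\zeta)=\tfrac12\ln3.
$$

This proves (a).

For (b), scaling reduces the problem to $\omega=\frac12$ and $\bar c=g$. Fix a final time $\tau$ and put $T=e^\tau$. The process $X'_t=\sqrt t\,X_{\tau-\ln t}$, $1\le t\le T$, is a Brownian particle run backward from $X'_T=0$. It is monitored with strength $g/\sqrt t$, and $X'_1=X_\tau$.

Continue it without monitoring to $X'_0=X'_1+N$, with $N\sim\mathcal N(0,2)$. Part (a) gives $h(X'_0|Y)=R(e^{\tau/2})+O(1)$. Since $N$ is independent of $(Y,X'_2)$,

$$
\begin{aligned}
0\le h(X'_0|Y)-h(X'_1|Y)&=I(N;X'_0,Y)\le I(N;X'_0,Y,X'_2)\\
&=h(X'_0|Y,X'_2)-h(X'_1|Y,X'_2)\le\tfrac12\ln2+\mathbb E\ell(1,2).
\end{aligned}
$$

The last step uses $I(X'_1;Y|X'_2)\le\mathbb E\ell(1,2)$, from the chain rule for relative entropy. Hence $S(\tau)=R(e^{\tau/2})+O(1)$. ∎

*Discussion.*—At the marginal exponent, the same record leaves an entropy $\frac12\ln t+O(1)$ in the current position for every $g$, and localizes the starting point once $g>g_c$. The transition is controlled by $\mathbb E\ln Z=\overline{Z\ln Z}$, the flat term of Ref. [6]. Its coefficient $\kappa$ cancels against the droplet term in $S(t)$, which is why the leading growth of that entropy shows no threshold.

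Reference [4] asked whether the coincidence between the measurement-induced transition and the polymer transition extends beyond the tree. Theorem 2 gives a positive answer for this model, in the sense of weak versus strong disorder. Under pure noise, the partition function $\mathcal L_n$ is a uniformly integrable martingale for $g<g_c$, and tends to zero for $g\ge g_c$.

We have bracketed $g_c$ but not computed it. By Eq. (12), its value is fixed by a single mutual information rate for a polymer in a harmonic trap. Our proofs also concern only the continuum. Since the measurements become weak at late times, we expect the lattice models of Ref. [6] to share the same $g_c$, but this remains to be proved.

## End Matter

*A) Two replicas: proof of Lemma 1.*—Let $\bar c=\sup_{[a,b]}c$. The chaos series, the identity $G_u^2=(8\pi u)^{-1/2}G_{u/2}$ and a Dirichlet integral over the times give

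$$
\overline{\hat z(y,b|x,a)^2}\le\sum_{k\ge0}\frac{\sqrt\pi}{\Gamma(\frac{k+1}2)}\Big(\bar c\,\sqrt{\tfrac{b-a}2}\Big)^k.\tag{15}
$$

If $b\le10\max(a,1)$, then $\bar c\sqrt{b-a}\le\sqrt{10}\,M$. Thus $\mathbb Ee^{\ell}=\overline{\hat z^2}\le C$. Also $\mathbb Ee^{-\ell}\le1$, so $\ell$ is tame. The bound on $\overline{Z_0(t)Z_x(t)}$ for $t\le1$ follows from Eq. (15) by Cauchy–Schwarz.

For general $t$, with $u_0=0$, the series gives

$$
\overline{Z_0(t)Z_x(t)}=1+\sum_{k\ge1}\int_{0<u_1<\dots<u_k<t}e^{-x^2/8u_1}\prod_{i=1}^k\frac{2c(u_i)\,du_i}{\sqrt{8\pi(u_i-u_{i-1})}}.\tag{16}
$$

If $|x|\ge\sqrt t$, then $e^{-x^2/8u_1}\le C_m(u_1/t)^m$ for every $m>0$. Use $c(u)\le M/\sqrt u$, and integrate over $u_1,\dots,u_{k-1}$ in turn with

$$
\int_0^w\frac{2M}{\sqrt u}\,\frac{u^{m-1/2}\,du}{\sqrt{8\pi(w-u)}}=\theta\,w^{m-1/2},\qquad \theta=\frac{M\,\Gamma(m)}{\sqrt2\,\Gamma(m+\frac12)}.
$$

After the last integration, the $k$th term is at most $C_m\theta^{k-1}M/(m\sqrt{2\pi})$. Choosing $m$ so large that $\theta\le1/2$ bounds the series uniformly in $t$. No smallness of $M$ is needed, because the Gaussian cost of an early meeting outweighs any power-law gain. ∎

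*B) Cutting the polymer at the particle: proof of Lemma 2.*—Let $\beta$ be the density of $X_t$ given $X_a$ and $X_b$. Let $\pi$ be its density given also the record on $[a,b]$. By Bayes' rule,

$$
\Delta:=\ell(a,t)+\ell(t,b)-\ell(a,b)=\ln\frac{\pi(X_t)}{\beta(X_t)}.
$$

Hence $\mathbb Ee^{-\Delta}\le1$, and the negative part of $\Delta$ is tame.

Let $\beta_*,\pi_*,\Delta_*$ be the same objects for $a=t/2$ and $b=2t$. Then

$$
\Delta=\ln\frac{\pi(X_t)}{\pi_*(X_t)}+\Delta_*+\ln\frac{\beta_*(X_t)}{\beta(X_t)}.
$$

The second term is tame by Lemma 1. The third is tame because $\beta$ and $\beta_*$ are Gaussian conditional densities of $X_t$, with variances in $[2t/3,2t]$.

For the first term, the Markov property shows that $\pi_*$ is also the density of $X_t$ given the whole record and the whole path outside $(t/2,2t)$. The density $\pi$ is a function of these data, so $\mathbb E[\pi(X_t)/\pi_*(X_t)]\le1$. The positive part of $\Delta$ is therefore tame too.

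The same argument applies to $\ell(0,t)-\ln Z(t)$. Take $\beta=G_t(\cdot-X_0)$, and let $\pi$ be the density of $X_t$ given $X_0$ and the record on $[0,t]$. The mean of this variable is $\frac12\ln(4\pi e\,t)-S(t)$, which gives the last claim. ∎

*C) Statistics of $\ln Z$: proof of Lemma 3.*—Gaussian fluctuations of order $\sqrt{\ln t}$ were predicted in Ref. [11] for the polymer in pure noise. Here we establish them in the presence of the particle.

Put $\Lambda(s,s')=\ell(e^s,e^{s'})$ for $0\le s<s'$. This is a function of the path and record during $[e^s,e^{s'}]$, both translated by $-X_{e^s}$. The translated data are independent of the path and record before time $e^s$. Hence variables attached to intervals with disjoint interiors are independent. By scaling, the law of $\Lambda(s,s')$ depends only on $g$ and $s'-s$.

Lemmas 1 and 2 give three further facts.

1. $\Lambda(s,s')$ is tame for $s'-s\le2$, and $\ln Z(1)$ is tame.
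2. Cutting an interval into two pieces of length at least $1$ changes the total of $\Lambda$ by a tame error.
3. For $s'-s\ge1$, the increment $\ln Z(e^{s'})-\ln Z(e^s)$ equals $\Lambda(s,s')$ up to a tame error.

By facts 1 and 2, a real length can be replaced by a nearby integer at a tame cost.

The means $e_k=\mathbb E\Lambda(0,k)$ satisfy $|e_{j+k}-e_j-e_k|\le C$. Fekete's lemma, applied to $e_k\pm C$, gives $|e_k-\kappa k|\le C$ for some $\kappa\le C$. With fact 3, this proves the statements about means.

Let $\Lambda^\circ=\Lambda-\mathbb E\Lambda$. For integers $a,m\ge1$ we claim that

$$
\Big\|\Lambda^\circ(0,am)-\sum_{i=1}^a\Lambda^\circ\big((i-1)m,\,im\big)\Big\|_p\le C_p\sqrt a.\tag{17}
$$

To see this, bisect the $a$ blocks recursively, which takes $\lceil\log_2a\rceil$ generations. Generation $j=0,1,\dots$ makes at most $2^j$ cuts, in intervals with disjoint interiors. Their centered errors are independent and tame. By the Marcinkiewicz–Zygmund inequality, their sum has $L^p$ norm at most $C_p2^{j/2}$. Summing over $j$ proves Eq. (17).

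With $m=1$, the same inequality applied to the blocks gives $\|\Lambda^\circ(0,a)\|_p\le C_p\sqrt a$. This proves Eq. (10).

Next put $\sigma_m=\|\Lambda^\circ(0,m)\|_2/\sqrt m$. Equation (17) gives $|\sigma_{am}-\sigma_m|\le C/\sqrt m$. Exchanging $a$ and $m$ shows that the sequence is Cauchy, and its limit satisfies $|\sigma-\sigma_m|\le C/\sqrt m$. Hence $\operatorname{Var}\ln Z(t)/\ln t\to\sigma^2$.

For the invariance principle, fix $m$ and consider finitely many disjoint stretches of $\{0,\dots,n\}$. The increment of $-\tilde V$ over each stretch is a sum of independent centered blocks of length $m$, up to an $L^2$ error $C\sqrt{n/m}+C\sqrt m$. The second term accounts for incomplete blocks at the ends.

Each block has variance $m\sigma_m^2$ and fourth moment at most $Cm^2$. The central limit theorem for triangular arrays, followed by $m\to\infty$, gives the finite-dimensional limits. Kolmogorov's criterion, with Eq. (10) at $p=4$, gives tightness and the $L^4$ bound on the supremum.

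It remains to bound $\sigma$ from below, which we do by a Cramér–Rao argument. Take $X_0=0$ and

$$
f(x,u)=\sqrt{2c(u)}\,G_u(x)\,\mathbf 1_{1\le u\le t},\qquad\text{so that}\qquad \mathbb EH_f=\|f\|^2=\frac{g\ln t}{\sqrt{2\pi}}.
$$

Regard $Z(t)$ as a functional $Z[Y]$ of the record on $[0,t]$. For $\delta>0$,

$$
Z[Y+\delta f]=Z[Y]\;\mathbb E\big[e^{\delta H_f}\,\big|\,Y\big].
$$

Indeed, multiply either side by $e^{Y(f')-\|f'\|^2/2}$ and average over pure noise. By Eq. (3), the result is $\mathbb Ee^{\delta H_f+H_{f'}}$ for every test function $f'$. Jensen's inequality now gives

$$
\delta\|f\|^2\le\mathbb E\ln Z[Y+\delta f]-\mathbb E\ln Z[Y].
$$

By the Cameron–Martin formula for $\xi$, the right side is the covariance of $\ln Z(t)$ with $e^{\delta\xi(f)-\delta^2\|f\|^2/2}$. It is therefore at most $[(e^{\delta^2\|f\|^2}-1)\operatorname{Var}\ln Z(t)]^{1/2}$. Letting $\delta\to0$ yields $\operatorname{Var}\ln Z(t)\ge\|f\|^2$, and so $\sigma^2\ge g/\sqrt{2\pi}$. ∎

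*D) Non-marginal exponents: proof of Theorem 1(c).*—For $\alpha>1/2$, choose $t_1$ so large that

$$
\sup_{w\ge t_1}\int_w^\infty\frac{2c(u)\,du}{\sqrt{8\pi(u-w)}}\le\frac12.
$$

In Eq. (16) with $x=0$, each integration over a time later than $t_1$ then contributes at most $1/2$. Hence $\overline{Z_0(t)^2}\le2\,\overline{Z_0(t_1)^2}<\infty$. By Jensen's inequality, $\mathbb E\ln Z(t)\le\ln\overline{Z_0(t)^2}$ is bounded above. Equation (8) gives $R(L)\ge\mathbb EV_n-C\ge\ln L-O(1)$. Conversely, $R(L)\le h(X_0)=\ln L+O(1)$.

For $\alpha<1/2$, the schedule dominates $2t^{-1/2}\mathbf 1_{t\ge t_1}$ for some $t_1$. Since $2>g_c$, degrading and Theorem 1(a) bound $R(L)$ from above. For a lower bound, reveal $X_1$. The Markov property and the chain rule give

$$
R(L)\ge h(X_0|X_1,Y_{[0,1]})\ge h(X_0|X_1)-\mathbb E\ell(0,1).
$$

The first term on the right converges as $L\to\infty$, and the second is finite by Eq. (15). ∎
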